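\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\tes}{\hat{\theta}}
\newcommand{\ues}{\hat{u}}

\title{Tail and moment domination in regularized estimation\\ of a high-dimensional normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment convergence of sparse estimators holds at a fixed parameter value, but not uniformly. We ask when a regularized estimator is as good as the unregularized one at every parameter value, in its tail probabilities and higher moments. For a Lipschitz estimator of the mean of $N_d(\theta,I_d)$ we give a pointwise criterion of Monge--Amp\`ere type, which extends Stein's criterion for the second moment. If it holds with a slowly varying margin and a monotonicity condition is met, then in high dimension the estimator dominates the observation exactly: in the tail probabilities at squared radii between $(1-\delta)d$ and $(1+\tau)d$, and in all moments up to order $\tau d$, with $\delta,\tau>0$ given by the criterion. No rotation invariance is required. In particular, for a fixed level and large $d$, recentering the usual confidence ball at the standard positive-part James--Stein estimator never lowers its coverage. For a linear submodel of codimension $k$ with $\log d\ll k\ll d$, we determine the best error exponent of selection that is compatible with such domination. Sparse consistency, uniformly over the submodel, is possible for $\tau<\tau^{\ast}=2.51\ldots$ and impossible for $\tau>\tau^{\ast}$. The construction carries over to asymptotically normal estimators with multiple rates.
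\end{abstract}

%%%%%
\section{Introduction}

This paper studies the tail probabilities and higher moments of regularized estimators, uniformly in the unknown parameter. We first recall where the question comes from. Let $\tes_n$ minimize the sum of a contrast function and a regularization term, and put $\ues_n=A_n^{-1}(\tes_n-\theta_0)$, where the entries of the rate matrix $A_n$ may vanish at different speeds. Masuda and Shimizu \cite{MS17} extended the polynomial type large deviation inequality (PLDI) of Yoshida \cite{Yos11},
\begin{equation}\label{eq:pldi}
\sup_{r>0}\sup_{n}r^{L}P(|\ues_n|\ge r)<\infty\qquad(L>0),
\end{equation}
to a large class of sparse estimators. Together with their limit theorems, it shows that for a suitably tuned penalty every moment of $\ues_n$ has the same limit as for an oracle who knows the zero components. They used this to evaluate mean squared errors and the bias term of AIC. For later work on the oracle property, including non-identifiable models, see \cite{YY23} and its references.

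These statements concern a fixed $\theta_0$, and they do not show that regularization is safe. Leeb and P\"otscher \cite{LP08} proved, for regression in fixed dimension, that sparse consistency forces the maximal scaled risk to diverge. Thus \eqref{eq:pldi} cannot be uniform in $\theta_0$. One would like to know when a regularized estimator has tails and moments no larger than those of the unregularized estimator at \emph{every} parameter value, and how much sparsity it can then have. The natural place for this question is the limit model $Y\sim N_d(\theta,I_d)$, in which the unregularized estimator is $Y$.

For the second moment there is a general answer. Write $\tes=Y-G(Y)$ and let $H$ be the Jacobian matrix of $G$. Stein \cite{Ste81} showed that $E_\theta|\tes-\theta|^2\le d$ for all $\theta$ if
\begin{equation}\label{eq:stein}
\tr H(y)\ge\tfrac12|G(y)|^2\qquad\text{for almost every }y.
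\end{equation}
This criterion covers estimators that shrink toward several submodels \cite{Geo86} and estimators that return exact zeros \cite{ZH05}. See also \cite{SMR72} for preliminary-test estimators and \cite{Han16} for asymptotic versions.

Beyond the second moment we know of no comparable criterion. Brown \cite{Bro66} improved on $Y$ under a wide class of losses, using a sufficiently small amount of shrinkage that depends on the loss. Berger treated large $|\theta|$ \cite{Ber76} and particular estimators under polynomial losses \cite{Ber78}, and concave functions of the squared error are treated in \cite{BS80}. For tail probabilities, Hwang and Casella \cite{HC82,HC84} proved domination for the positive-part James--Stein estimator $(1-b/|Y|^2)_+Y$, by a computation that relies on rotation invariance. At the usual confidence levels their range of $b$ stops short of the standard choice $b=d-2$. As far as we know, domination at all $\theta$ for this choice has had only numerical support; see \cite{CH12,MT23,Sam05}. In the opposite direction, Brown and Hwang \cite{BH89} proved that no estimator improves on $Y$ for all tail probabilities at once. Some restriction on the radius is therefore unavoidable.

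\medskip

Our main contribution is to show that, in high dimension, tails and higher moments are governed by the nonlinear inequality
\begin{equation}\label{eq:ma}
\frac1\tau\log\det\big(I_d+\tau H(y)\big)\ge\frac12|G(y)|^2,
\end{equation}
of which \eqref{eq:stein} is the limit as $\tau\to0$. For a regularized estimator $H$ is a Hessian, so \eqref{eq:ma} is of Monge--Amp\`ere type.
\begin{itemize}
\item Suppose that $G$ is Lipschitz and that, for all parameters up to some $\tb>\tau$, inequality \eqref{eq:ma} holds with a slowly varying margin and a monotonicity condition is met (Assumption \ref{as:main}). Then, for large $d$, the estimator dominates $Y$ in all moments up to order $\tau d$, and in the tail probabilities at all squared radii from slightly below $d$ up to $(1+\tau)d$ (Theorem \ref{thm:main}). These inequalities hold for every $\theta$, with no remainder term.
\item The criterion is sharp for the problem of selecting a linear submodel of codimension $k$, when $\log d\ll k\ll d$. It yields the best exponent of the selection error, taken uniformly over the submodel. This error can tend to zero if $2\log(1+\tau)>\tau$, and must tend to one if $2\log(1+\tau)<\tau$ (Theorems \ref{thm:sparse} and \ref{thm:converse}).
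\item For large $d$ the criterion applies to the positive-part James--Stein estimator with $b=d-2$. It also applies to an explicit variable selection rule, which has the oracle property when at most $d/40$ coordinates are non-zero and these are at least $6\sqrt{\log d}$ in size (Corollaries \ref{cor:js} and \ref{cor:mcp}).
\end{itemize}

The proof starts from a nonlinear change of variables for the Gaussian measure, of the kind used by Ramer \cite{Ram74}. It gives an exact identity for exponential moments; for a second-order extension of Stein's identity, see \cite{BZ21}. Markov's inequality cannot turn this identity into domination of tails. Far from the shrinkage target the two tail probabilities become arbitrarily close, so no constant factor may be lost. We compare them instead along each ray of the transformed space.

\medskip

Section \ref{sec:setup} fixes the model and the notion of domination. Section \ref{sec:general} proves the general criterion, Section \ref{sec:sparse} treats the sparse case, and Section \ref{sec:disc} discusses specific estimators. Section \ref{sec:multi} returns to estimation with multiple rates. A one-dimensional inequality is proved in Appendix \ref{app:A}.

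The exact results need Gaussian noise with known covariance. We do not compute how large $d$ must be, and we do not treat the extreme lower tail of the error, which has exponentially small probability for $Y$.

%%%%%
\section{Setup}\label{sec:setup}

Let $d\ge3$, and suppose that we observe $Y=\theta+Z$ with $\theta\in\R^d$ and $Z\sim N_d(0,I_d)$. Gaussian linear regression with known variance and a design of full rank reduces to this model, with the prediction error as the loss. We write an estimator and its error as
\[
\tes=Y-G(Y),\qquad \ues=\tes-\theta .
\]
Except in Theorem \ref{thm:converse}, the map $G:\R^d\to\R^d$ is Lipschitz, and $H$ is its almost everywhere defined Jacobian matrix.

The leading example is a regularized estimator, that is, a minimizer of
\begin{equation}\label{eq:contrast}
\mathbb{H}(\theta)=\tfrac12|Y-\theta|^2+R(\theta),
\end{equation}
which depends on $Y$ in a Lipschitz way. The penalty $R$ need not be convex. In this case $G$ is the gradient of $\min_\theta\mathbb{H}(\theta)$ as a function of $Y$, and $H$ is symmetric. Our general result does not need this symmetry.

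\begin{defn}
Let $\delta\in(0,1)$ and $\tau>0$. We call $\tes$ \emph{$(\delta,\tau)$-dominant} if, for every $\theta\in\R^d$,
\begin{align}
P_\theta(|\ues|^2>x)&\le P(|Z|^2>x), && (1-\delta)d<x\le(1+\tau)d, \label{eq:D1}\\
E_\theta|\ues|^q&\le E|Z|^q, && 0<q\le\tau d, \label{eq:D2}\\
E_\theta e^{t|\ues|^2/2}&\le Ee^{t|Z|^2/2}=(1-t)^{-d/2}, && 0<t\le\tau/(1+\tau). \label{eq:D3}
\end{align}
\end{defn}

The three upper endpoints correspond to one another: at each of them, the right-hand side comes mainly from $|Z|^2\approx(1+\tau)d$. Inequality \eqref{eq:D1} says that the usual confidence ball loses no coverage when it is recentered at $\tes$. It includes all confidence levels between $e^{-cd}$ and $1-e^{-cd}$, for some $c=c(\delta,\tau)>0$.

We denote the operator norm by $\|\cdot\|$ and put $\mci(a)=(a-1-\log a)/2$, so that $P(\chi^2_k>ak)\le e^{-k\mci(a)}$ for $a>1$. The letters $c$ and $C$ stand for positive constants, which may change from line to line and never depend on $d$ or $\theta$.

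%%%%%
\section{Domination}

\subsection{General case}\label{sec:general}

We first derive an identity for exponential moments, which is valid in every dimension. We then turn to tail probabilities and polynomial moments.

\subsubsection{Exponential moments}

For $s>0$ put
\[
t=\frac{s}{1+s},\qquad D_s(y)=\log\det\big(I_d+sH(y)\big)-\frac s2|G(y)|^2 .
\]

\begin{lem}\label{lem:cv}
Suppose that, for some $\ep>0$ and almost every $y$, $\langle(I_d+sH(y))e,e\rangle\ge\ep|e|^2$ for all $e\in\R^d$. Fix $\theta$ and put
\[
v=y-\theta+sG(y),\qquad w=y-\theta-G(y).
\]
Then $y\mapsto v$ is a bijection of $\R^d$ with an $\ep^{-1}$-Lipschitz inverse, and
\begin{equation}\label{eq:cv}
e^{-|y-\theta|^2/2}\,dy=\exp\Big\{-\frac{1-t}2|v|^2-\frac t2|w|^2-D_s(y)\Big\}\,dv .
\end{equation}
In particular,
\begin{equation}\label{eq:identity}
E_\theta\exp\Big\{\frac t2|\ues|^2+D_s(Y)\Big\}=(1-t)^{-d/2}.
\end{equation}
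\end{lem}

\begin{proof}
The map is Lipschitz and strongly monotone with constant $\ep$. This gives the first claim, and also $dv=\det(I_d+sH)\,dy$. Since $y-\theta=(1-t)v+tw$ and $v-w=(1+s)G$, we have
\[
|y-\theta|^2=(1-t)|v|^2+t|w|^2-s|G|^2 ,
\]
which proves \eqref{eq:cv}. At $y=Y$ we have $w=\ues$, so \eqref{eq:identity} follows by integrating over $v$.
\end{proof}

Thus $D_s\ge0$ implies the inequality in \eqref{eq:D3} for the corresponding $t$. Stein's identity is the first-order term of \eqref{eq:identity} at $s=0$.

\subsubsection{Tail probabilities and moments}

We now require $D_s\ge0$ with a margin.

\begin{assum}\label{as:main}
There are constants $\tb>0$, $\ep\in(0,1)$, $K\ge1$ and a function $h:\R^d\to(0,1/\ep]$ such that:
\begin{enumerate}
\item $\|H\|\le h$ almost everywhere, and $\log h$ is Lipschitz with constant $K^{-1/2}$;
\item almost everywhere, $\langle(I_d+\tb H)e,e\rangle\ge\ep|e|^2$ for all $e\in\R^d$;
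\item almost everywhere, for all $0<s\le\tb$,
\begin{equation}\label{eq:margin}
\frac1s\log\det(I_d+sH)\ge\frac{1+\ep}2|G|^2+Kh .
\end{equation}
\end{enumerate}
\end{assum}

\begin{rem}\label{rem:as}
The function $h$ measures the local intensity of shrinkage. If $k$ directions are shrunk with this intensity, the left-hand side of \eqref{eq:margin} is of order $kh$, whereas we will only need $K$ of order $\log d$. We will use two simple facts.
\begin{itemize}
\item If $H$ is symmetric, the left-hand side of \eqref{eq:margin} is non-increasing in $s$, so it suffices to check $s=\tb$.
\item If $G$ satisfies the assumption and $0<\kappa\le1$, then so does $\kappa G$, with $\kappa h$ and the same constants. For the third condition, apply \eqref{eq:margin} at $\kappa s$.
\end{itemize}
\end{rem}

The comparison along rays rests on the next lemma. For $s>0$ let
\begin{equation}\label{eq:m}
\rho_0=\sqrt{(1+s)(d-1)},\qquad
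m(\rho)=\Big(\frac{\rho}{\rho_0}\Big)^{d-1}\exp\Big\{-\frac{\rho^2-\rho_0^2}{2(1+s)}\Big\}\quad(\rho>0),
\end{equation}
and $m(\rho)=0$ for $\rho\le0$. The function $m$ is log-concave and has its maximum $1$ at $\rho_0$. On $[\rho_0,\infty)$ we have $(\log m)''\ge-2$, so $m\ge e^{-1}$ on $[\rho_0,\rho_0+1]$.

\begin{lem}\label{lem:ray}
For every $B\ge1$ there is a constant $C_B$ with the following property. Let $C_B\log d\le K\le d$ and $0<s\le B$. Let $h:[0,\infty)\to(0,B]$ be such that $\log h$ is Lipschitz with constant $BK^{-1/2}$. Let $r:[0,\infty)\to[0,\infty)$ be Lipschitz, with
\begin{equation}\label{eq:r}
|r(\rho)-\rho|\le B\sqrt d,\qquad
|r'(\rho)-1|\le Bh(\rho)\Big(1+\frac{d}{(\rho\vee r(\rho))^2}\Big)\quad\text{a.e.}
\end{equation}
Let $\varphi:\R\to[0,1]$ be Borel and put $\Psi=\int m\varphi$. Then
\begin{equation}\label{eq:ray}
\int_0^\infty m(\rho)\,\varphi(r(\rho))\,e^{-sKh(\rho)}\,d\rho\le\Psi
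\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $s\ge1/B$, $\Psi\ge1/d$, and $\int m(\rho)\varphi(\rho+\xi)\,d\rho\le\Psi$ for every $\xi\in\R$;
\item[(b)] $\varphi=m^s$.
\end{itemize}
\end{lem}

The proof is in Appendix \ref{app:A}. The function $r$ is close to a translation. A translation cannot increase the integral, and the factor $e^{-sKh}$ pays for the remaining distortion.

\begin{thm}\label{thm:main}
Let $0<\tau<\tb$ and $\ep\in(0,1)$. There is a constant $C_0=C_0(\tau,\tb,\ep)$ such that $\tes=Y-G(Y)$ is $(\ep/3,\tau)$-dominant whenever $G$ is Lipschitz and satisfies Assumption \ref{as:main} with $K\ge C_0\log d$.
\end{thm}

\begin{proof}
Until the last step we use \eqref{eq:margin} only in the weaker form
\begin{equation}\label{eq:weak}
D_s\ge sKh,\qquad 0<s\le\tb .
\end{equation}
Since $\log\det(I_d+sH)\le sdh$, this implies
\begin{equation}\label{eq:size}
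|G|^2\le2dh,\qquad K\le d .
\end{equation}
The first bound holds everywhere, by continuity. By the second, taking $C_0$ large also makes $d$ large. The second condition of Assumption \ref{as:main} passes from $\tb$ to every $s\le\tb$ by convexity. So Lemma \ref{lem:cv} applies, and \eqref{eq:D3} follows.

\medskip
\emph{Step 1: reduction to rays.}
Fix $\theta$ and $s\le\tb$. Let $\psi\ge0$ be a loss such that $\psi(r)e^{-tr^2/2}$ is proportional to a function $\varphi(r)\in[0,1]$, and put $\varphi=0$ on the negative axis. We use \eqref{eq:cv} and \eqref{eq:weak}, and pass to polar coordinates $v=\rho\omega$. With the same constant $\gamma$ in both lines,
\begin{align*}
E_\theta\psi(|\ues|)&\le\gamma\int_{|\omega|=1}\int_0^\infty m(\rho)\varphi(|w|)e^{-sKh}\,d\rho\,d\omega,\\
E\psi(|Z|)&=\gamma\int_{|\omega|=1}\int_0^\infty m(\rho)\varphi(\rho)\,d\rho\,d\omega .
\end{align*}
It therefore suffices to prove \eqref{eq:ray} on each ray, with $r=|w|$.

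Fix $\omega$ and regard $y$, $G$, $h$ and $w=\rho\omega-(1+s)G$ as functions of $\rho$. The curve $y(\rho)$ is $\ep^{-1}$-Lipschitz. Hence $\log h$ is Lipschitz in $\rho$ with constant $\ep^{-1}K^{-1/2}$. Since $h$ is continuous, the local Lipschitz constant of $G$ is at most $h$ at every point, and so $|dG/d\rho|\le h/\ep$. Where $w\ne0$,
\[
0\le1-\Big\langle\frac{w}{|w|},\omega\Big\rangle
=\frac12\Big|\frac w{|w|}-\frac v{|v|}\Big|^2\le\frac{2|w-v|^2}{(\rho\vee r)^2}.
\]
It follows that
\[
|r-\rho|\le(1+s)|G|,\qquad
|r'-1|\le\frac{(1+s)h}{\ep}+\frac{2(1+s)^2|G|^2}{(\rho\vee r)^2}.
\]
The last bound also holds almost everywhere on $\{w=0\}$, where $r'=0$ and $(1+s)|G|=\rho$. In view of \eqref{eq:size}, the functions $r$ and $h$ satisfy the hypotheses of Lemma \ref{lem:ray} with some $B=B(\tb,\ep)\ge\tb$. Put $c_0=\min(\ep/3,\tau)$ and enlarge $B$ so that $B\ge1/c_0$.

\medskip
\emph{Step 2: moments.}
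Let $0<q\le\tau d$ and take $s=q/(d-1)$, which is at most $\tb$ for large $d$. Then $r^qe^{-tr^2/2}$ is proportional to $m(r)^s$. Case (b) of Lemma \ref{lem:ray} gives \eqref{eq:D2}.

\medskip
\emph{Step 3: tail probabilities for $(1+c_0)d\le x\le(1+\tau)d$.}
Define $s$ by
\begin{equation}\label{eq:center}
\rho_0^2=(1+s)(d-1)=E\big[\chi^2_{d-1}\,\big|\,\chi^2_{d-1}>x\big].
\end{equation}
On $[x,\infty)$ the logarithmic derivative of the $\chi^2_{d-1}$ density is at most $-(1-d/x)/2$. Hence
\[
x\le\rho_0^2\le x+\frac{2x}{x-d}\le x+C,
\]
and $c_0\le s\le\tb$ for large $d$. For the loss $\psi(r)=1\{r>\sqrt x\}$ we take
\[
\varphi(r)=1\{r>\sqrt x\}\,e^{-t(r^2-x)/2}.
\]
Both $m$ and $\varphi$ are bounded below on $[\rho_0,\rho_0+1/\rho_0]$, so $\Psi\ge c/\sqrt d\ge1/d$. The function $\xi\mapsto\int m(r-\xi)\varphi(r)\,dr$ is a convolution of log-concave functions, hence log-concave. Its derivative at $0$ is a constant multiple of
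\[
\int_{\sqrt x}^\infty(r^2-\rho_0^2)\,r^{d-2}e^{-r^2/2}\,dr,
\]
which vanishes by \eqref{eq:center}. So this function is maximal at $\xi=0$. Case (a) of Lemma \ref{lem:ray} gives the inequality in \eqref{eq:D1}.

\medskip
\emph{Step 4: tail probabilities for $(1-\ep/3)d<x<(1+c_0)d$.}
We lower the noise level, so that $x$ moves into the upper tail. Put $\sigma^2=x/\{(1+c_0)d\}$. Then
\[
1<\sigma^{-2}\le\frac{1+\ep/3}{1-\ep/3}\le1+\ep .
\]
The map $y\mapsto G(\sigma y)/\sigma$, with the function $h(\sigma y)$, satisfies the first two conditions of Assumption \ref{as:main}. By \eqref{eq:margin} it also satisfies \eqref{eq:weak}. Apply Step 3 to it, at the parameter $\theta/\sigma$ and the level $(1+c_0)d$. We obtain
\[
P(\sigma Z\in\mathcal A)\ge P(\sigma Z\in\mathcal B),\qquad
\mathcal A=\{z:|z-G(\theta+z)|^2\le x\},\quad \mathcal B=\{z:|z|^2\le x\}.
\]
Let $\phi_\sigma$ be the density of $\sigma Z$. The ratio $\phi_1/\phi_\sigma$ increases with $|z|$; let $\lambda$ be its value at $|z|^2=x$. As in the Neyman--Pearson lemma, $(1_{\mathcal A}-1_{\mathcal B})(\phi_1-\lambda\phi_\sigma)\ge0$ pointwise. Integration gives $P(Z\in\mathcal A)\ge P(Z\in\mathcal B)$, which completes the proof of \eqref{eq:D1}.
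\end{proof}

%%%
\subsection{Sparse case}\label{sec:sparse}

Let $V\subset\R^d$ be a linear subspace of codimension $k$. After a rotation we write $\theta=(\theta^\circ,\theta^\ast)\in\R^k\times\R^{d-k}$, with $V=\{\theta^\circ=0\}$. An oracle who knows that $\theta\in V$ uses $(0,Y^\ast)$. We measure the failure of sparse consistency by
\[
e(\tes)=\sup_{\theta\in V}P_\theta(\tes^\circ\ne0).
\]
On a region where $\tes=(0,Y^\ast)$, inequality \eqref{eq:ma} reads $|y^\circ|^2\le\Lambda(\tau)k$, where
\[
\Lambda(\tau)=\frac{2\log(1+\tau)}{\tau}.
\]
The function $\Lambda$ decreases from $2$ to $0$. Let $\tau^\ast=2.5128\ldots$ be the root of $\Lambda(\tau)=1$. For $\theta\in V$ we have $|Y^\circ|^2\approx k$, so \eqref{eq:ma} leaves room for sparse consistency when $\tau<\tau^\ast$. We show that this is the true threshold.

\subsubsection{Construction}

Fix $0<\tau<\tau^\ast$ and $1<a<\Lambda(\tau)$. Choose $\tb>\tau$ with $a<\Lambda(\tb)$. For $Q\le ak$ put $\eta_k(Q)=1$. For $Q>ak$ let $\eta_k(Q)$ be the solution $\eta\in(0,1)$ of
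\begin{equation}\label{eq:profile}
Q=ak\,\frac{\log(1+\tb\eta)}{\eta^2\log(1+\tb)} .
\end{equation}
The solution is unique, because the right-hand side decreases from $\infty$ to $ak$. We set
\begin{equation}\label{eq:Gsparse}
G(y)=\eta_k(|y^\circ|^2)\,(y^\circ,0).
\end{equation}
As $\tb\to0$, this becomes the positive-part James--Stein rule.

\begin{thm}\label{thm:sparse}
There are $\delta>0$ and $C_1$, depending only on $\tau$, $\tb$ and $a$, such that the following holds when $k\ge C_1\log d$. With $G$ as in \eqref{eq:Gsparse}, the estimator $Y-\kappa G(Y)$ is $(\delta,\tau)$-dominant for every $\kappa\in[0,1]$. The estimator $\tes=Y-G(Y)$ minimizes a contrast of the form \eqref{eq:contrast}, and equals $(0,Y^\ast)$ when $|Y^\circ|^2\le ak$. In particular,
\[
e(\tes)\le e^{-k\mci(a)} .
\]
\end{thm}

\begin{proof}
Choose $\ep>0$ with $\ep\le1-1/\Lambda(\tb)$ and $(1+\ep)a<\Lambda(\tb)$. We verify Assumption \ref{as:main} with $h=\eta=\eta_k(|y^\circ|^2)$. Put
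\[
u=\tb\eta,\qquad \beta=\frac{u}{2(1+u)\log(1+u)}\in(0,\tfrac12].
\]
Where $|y^\circ|^2>ak$, equation \eqref{eq:profile} gives $d\log\eta/d\log|y^\circ|=-1/(1-\beta)$. Hence $\log h$ is Lipschitz with constant $2/\sqrt k$.

The matrix $H$ is symmetric. It vanishes on $V$ and has the eigenvalue $\eta$ on the $k-1$ directions of $V^\perp$ that are orthogonal to $y^\circ$. Its remaining eigenvalue $\mu$ equals $1$ if $|y^\circ|^2<ak$, and $-\eta\beta/(1-\beta)$ if $|y^\circ|^2>ak$. Thus $\|H\|\le h$. In the second case
\[
1+\tb\mu=\frac{1-(1+u)\beta}{1-\beta}\ge1-\frac1{\Lambda(u)}\ge\ep .
\]
This proves the second condition. It also shows that $\log(1+\tb\mu)\ge-\tb\eta/\ep$.

Let $\ell=\tb^{-1}\log(1+u)=\eta\Lambda(u)/2$, so that $\eta/2\le\ell\le\eta$. By \eqref{eq:profile}, $|G|^2/2\le ak\ell/\Lambda(\tb)$. Therefore
\[
\frac1{\tb}\log\det(I_d+\tb H)-\frac{1+\ep}2|G|^2
\ge\eta\Big\{\frac k2\Big(1-\frac{(1+\ep)a}{\Lambda(\tb)}\Big)-1-\frac1\ep\Big\}.
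\]
So for large $k$ the assumption holds with $K=ck$, for some $c\le1/4$. Theorem \ref{thm:main} and Remark \ref{rem:as} give the domination.

Finally, $I_d-H$ is symmetric and non-negative, so $y-G(y)$ is the gradient of a convex function $U$. Then $\tes$ minimizes \eqref{eq:contrast} with $R(\theta)=\sup_y\{\langle y,\theta\rangle-U(y)\}-|\theta|^2/2$. The bound on $e(\tes)$ is the chi-square tail bound.
\end{proof}

\subsubsection{Optimality}

The next theorem applies to arbitrary measurable estimators.

\begin{thm}\label{thm:converse}
Let $\tau>0$, and consider a sequence of problems in which $k\to\infty$ and $k/d\to0$. Choose any one of the inequalities \eqref{eq:D1}--\eqref{eq:D3}, and suppose that $\tes$ satisfies it for all $\theta$ at the upper endpoint of its range.
\begin{enumerate}
\item If $\tau>\tau^\ast$, then $e(\tes)\to1$.
\item If $\tau\le\tau^\ast$, then $\liminf k^{-1}\log e(\tes)\ge-\mci(\Lambda(\tau))$.
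\end{enumerate}
For \eqref{eq:D3} the condition $k/d\to0$ is not needed.
\end{thm}

\begin{proof}
Put $t=\tau/(1+\tau)$. We write the loss as a function $\psi$ of the squared error, so that $\psi(x)$ is $1\{x>(1+\tau)d\}$, $x^{\tau d/2}$ or $e^{tx/2}$. Let $\ell(u)=E\psi(u+\chi^2_{d-k})$. We claim that, for each fixed $M$,
\begin{equation}\label{eq:ell}
\frac{\ell(u)}{E\psi(\chi^2_d)}\ge(1-t)^{k/2}e^{tu/2-o(k)}\qquad\text{uniformly in }0\le u\le Mk .
\end{equation}
For the exponential loss this is an equality without the $o(k)$ term. For the other two, let $f_d$ be the $\chi^2_d$ density. The probability density proportional to $\psi f_d$ is that of $\chi^2_d$ conditioned to exceed $(1+\tau)d$, or that of $\chi^2_{(1+\tau)d}$. For large $d$ it gives mass at least $1/2$ to the interval $|x-(1+\tau)d|\le d^{2/3}$. On this interval, since $k=o(d)$,
\[
\frac{f_{d-k}(x-u)}{f_d(x)}
=e^{u/2}\Big(1-\frac ux\Big)^{(d-k)/2-1}\Big(\frac2x\Big)^{k/2}\frac{\Gamma(d/2)}{\Gamma((d-k)/2)}
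=(1-t)^{k/2}e^{tu/2+o(k)} .
\]
This proves \eqref{eq:ell}.

Fix $a'\ge1$ with $a'>\Lambda(\tau)$. Define $\nu>0$ by $a'=(1-t)^2\nu+1-t$, and put $M=2\nu$. We give $\theta^\circ$ and $\theta^\ast$ the independent priors $N(0,\nu I_k)$ and $N(0,NI_{d-k})$. Given $(Y,\theta^\circ)$, the vector $\theta^\ast$ is Gaussian with covariance $\frac{N}{N+1}I_{d-k}$. A non-central chi-square variable is stochastically larger than the central one. So on $\{\tes^\circ=0\}$ the conditional expected loss is at least $\ell_N(|\theta^\circ|^2)$, where
\[
\ell_N(u)=E\psi\Big(u+\frac N{N+1}\chi^2_{d-k}\Big).
\]
By Dini's theorem we can choose $N=N(d,k)$ with $\ell_N\ge\ell/2$ on $[0,Mk]$. Let $p(y^\circ)$ be the probability that $\tes^\circ(y^\circ,Y^\ast)=0$ when $Y^\ast\sim N(0,(N+1)I_{d-k})$. The Bayes risk is at most $E\psi(\chi^2_d)$, so \eqref{eq:ell} gives
\[
(1-t)^{k/2}\,E\big[e^{t|\theta^\circ|^2/2}p(Y^\circ);\,|\theta^\circ|^2\le Mk\big]\le e^{o(k)} .
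\]

Now we use the identity
\[
t|\theta^\circ|^2-|y^\circ-\theta^\circ|^2=\tau|y^\circ|^2-(1+\tau)\,|y^\circ-(1-t)\theta^\circ|^2 .
\]
Let $\tilde E$ refer to the model with the same prior in which $Y^\circ$, given $\theta^\circ$, has the law $N((1-t)\theta^\circ,(1-t)I_k)$. Then
\[
\tilde E\big[e^{\tau|Y^\circ|^2/2}p(Y^\circ);\,|\theta^\circ|^2\le Mk\big]\le(1+\tau)^ke^{o(k)}=e^{\tau\Lambda(\tau)k/2+o(k)} .
\]
Under $\tilde E$ the law of $Y^\circ$ is $N(0,a'I_k)$. Hence $|Y^\circ|^2/k\to a'>\Lambda(\tau)$ and $|\theta^\circ|^2/k\to\nu<M$ in probability. It follows that
\[
\int p\,dN(0,a'I_k)\to0 .
\]

On the other hand, $\int(1-p)\,dN(0,I_k)$ is an average of $P_\theta(\tes^\circ\ne0)$ over $\theta\in V$, so it is at most $e(\tes)$. If $\tau>\tau^\ast$ we may take $a'=1$, which proves the first claim. Otherwise, the density of $N(0,I_k)$ with respect to $N(0,a'I_k)$ is $e^{-k\mci(a')+o(k)}$ on a set whose $N(0,a'I_k)$-probability tends to one. Thus $e(\tes)\ge e^{-k\mci(a')-o(k)}$. Letting $a'\downarrow\Lambda(\tau)$ proves the second claim.
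\end{proof}

When $\log d\ll k\ll d$ and $\tau<\tau^\ast$, the two theorems identify $\mci(\Lambda(\tau))$ as the supremum of the attainable error exponents. It is the same whether one asks for domination in a single endpoint tail probability, in a single endpoint moment, or in the whole range at once.

%%%
\subsection{Discussion}\label{sec:disc}

\subsubsection{Specific estimators}

We start with the classical rule.

\begin{cor}\label{cor:js}
Let $0<\tau<1$. For $d\ge d_0(\tau)$, the estimator $(1-(d-2)/|Y|^2)_+Y$ is $(1/12,\tau)$-dominant.
\end{cor}

\begin{proof}
Here $G(y)=hy$ with $h=\min\{1,(d-2)/|y|^2\}$. The matrix $H$ is symmetric, with $d-1$ eigenvalues $h$ and one eigenvalue $\pm h$. The function $\log h$ is Lipschitz with constant $2/\sqrt{d-2}$. For $\tb<1$ and $\ep=\min(1-\tb,1/4)$,
\[
\frac1{\tb}\log\det(I_d+\tb H)\ge h\Big\{(d-1)\log2-\frac1{1-\tb}\Big\},\qquad
\frac{1+\ep}2|G|^2\le\frac58dh .
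\]
So Assumption \ref{as:main} holds with $K=d/20$ for large $d$. Apply Theorem \ref{thm:main} with some $\tb\in(\tau,1)$. Apply it once more with $\tb=3/4$ to obtain the lower endpoint $11d/12$.
\end{proof}

James--Stein shrinkage toward a subspace or a convex set is well known under quadratic loss \cite{KT00,SMR72}. Theorem \ref{thm:main} allows the target to be any Lipschitz estimator $\pi(Y)$ that leaves enough residual degrees of freedom.

\begin{cor}\label{cor:pilot}
Let $B\ge1$ and $\zeta\in(0,1)$. There are $c>0$ and $d_0$, depending only on $B$ and $\zeta$, such that the following holds for $d\ge d_0$. Suppose that $F(y)=y-\pi(y)$ is $B$-Lipschitz, that $\operatorname{div}F\ge k$ almost everywhere, and that $\zeta d\le b\le(2-\zeta)k$. Then
\begin{equation}\label{eq:pilot}
\tes=\pi(Y)+\Big(1-\frac b{|Y-\pi(Y)|^2}\Big)_+\big(Y-\pi(Y)\big)
\end{equation}
is $(c,c)$-dominant.
\end{cor}

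\begin{proof}
We have $G=h_1F$ with $h_1=\min(1,b/|F|^2)$. Let $\partial F$ be the Jacobian matrix of $F$. Almost everywhere, $H$ equals $\partial F$ if $|F|^2\le b$, and $h_1(I_d-2FF^\top/|F|^2)\partial F$ otherwise. Hence
\[
\|H\|\le Bh_1,\qquad \tr H\ge(k-2B)h_1,\qquad |G|^2\le bh_1,
\]
and $\log h_1$ is Lipschitz with constant $2B/\sqrt b$. For $sB\le1/2$, apply the bound $|\log(1+z)-z|\le|z|^2$, valid for $|z|\le1/2$, to the eigenvalues of $sH$. This gives
\[
\frac1s\log\det(I_d+sH)\ge(k-2B-sB^2d)h_1 .
\]
Take $\ep=\min(\zeta/4,1/B)$. Then $(1+\ep)|G|^2/2\le(1-\zeta/4)kh_1$, and $\zeta k/4\ge\zeta^2d/8$. So for large $d$ Assumption \ref{as:main} holds with
\[
h=Bh_1,\qquad \tb=\frac{\zeta^2}{32B^2},\qquad K=\frac{\zeta^2d}{16B^2}.\qedhere
\]
\end{proof}

With $\pi=0$, this covers the positive-part James--Stein estimators with $\zeta d\le b\le(2-\zeta)d$. That is nearly the whole range $b\le2(d-2)$ allowed by \eqref{eq:stein}.

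For variable selection, let $\nu=\lfloor d/40\rfloor$, and let $\Sigma$ be the set of vectors with at most $\nu$ non-zero coordinates. Put
\[
\lambda(y)=\max\big\{2\sqrt{\log d},\ \operatorname{dist}(y,\Sigma)/\sqrt\nu\big\},\qquad
\pi_j(y)=\operatorname{sgn}(y_j)\min\big\{|y_j|,\,2(|y_j|-\lambda(y))_+\big\}.
\]
This is the thresholding rule of the minimax concave penalty \cite{Zha10}, with a data-driven tuning parameter.

\begin{cor}\label{cor:mcp}
There is a $c>0$ such that, for all large $d$, the estimator \eqref{eq:pilot} with this $\pi$ and $b=5d/4$ is $(c,c)$-dominant. If $\theta\in\Sigma$ and its non-zero coordinates are at least $6\sqrt{\log d}$ in absolute value, then
\[
P_\theta\big(\tes_j=Y_j1\{\theta_j\ne0\}\text{ for all }j\big)\ge1-2/d .
\]
\end{cor}

\begin{proof}
The squares of the $d-\nu$ smallest values $|y_j|$ sum to at most $\nu\lambda(y)^2$. So at most $2\nu$ coordinates satisfy $|y_j|\ge\lambda(y)$, and the other coordinates of $\pi$ vanish near $y$. Each $\pi_j$ is $2$-Lipschitz in $y_j$ and in $\lambda$, and $\lambda$ is $\nu^{-1/2}$-Lipschitz. Hence $\pi$ is Lipschitz with constant $2+2\sqrt2<5$, and $\operatorname{div}\pi\le10\nu\le d/4$. Corollary \ref{cor:pilot} applies with $B=6$, $k=3d/4$ and $\zeta=1/3$.

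For large $d$, the event $\{\max_j|Z_j|\le2\sqrt{\log d},\ |Z|^2\le5d/4\}$ has probability at least $1-2/d$. On this event $\lambda(Y)=2\sqrt{\log d}$ and $\pi_j(Y)=Y_j1\{\theta_j\ne0\}$. Moreover $|Y-\pi(Y)|^2\le b$, so $\tes=\pi(Y)$.
\end{proof}

\subsubsection{Prediction error}

Criteria of AIC type estimate the expected prediction error. Identity \eqref{eq:identity} also bounds the realized error, in any dimension and under the hypothesis of Lemma \ref{lem:cv} alone. By Markov's inequality, for every $\theta$ and with probability at least $1-\alpha$,
\[
|\tes-\theta|^2\le\frac{1+s}{s}\big\{d\log(1+s)-2D_s(Y)\big\}+\frac{2(1+s)}{s}\log\frac1\alpha .
\]
The right-hand side is a statistic. As $s\to0$, its first term tends to Stein's unbiased estimate $d+|G|^2-2\tr H$. See \cite{BZ21} for related confidence regions.

%%%%%
\section{Regularized estimation under multiple rates}\label{sec:multi}

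We now return to the setting of \cite{MS17}, in which $d$ is fixed and the sample size $n$ grows. The location of the zeros is unknown and the information matrix is arbitrary. Let $A_n$ be a positive diagonal rate matrix with $\|A_n\|\to0$. Let $\tilde\theta_n$ be an unregularized estimator. Let $\hat\Gamma_n$ be a random symmetric matrix whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. We allow the true value $\theta_n$ to move with $n$, and put $\tilde u_n=A_n^{-1}(\tilde\theta_n-\theta_n)$.

\begin{assum}\label{as:lan}
There is a nonrandom positive definite matrix $\Gamma_0$ such that, under $P_{\theta_n}$:
\begin{enumerate}
\item $\tilde u_n\to N_d(0,\Gamma_0^{-1})$ in law and $\hat\Gamma_n\to\Gamma_0$ in probability;
\item $\sup_nE_{\theta_n}|\tilde u_n|^L<\infty$ for every $L>0$.
\end{enumerate}
\end{assum}

The motivating example is the ergodic diffusion
\[
dX_t=\sigma(X_t,\alpha)\,dw_t+\mu(X_t,\beta)\,dt,\qquad\theta=(\alpha,\beta),
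\]
observed $n$ times over $[0,T_n]$. There $A_n=\operatorname{diag}(n^{-1/2}I,T_n^{-1/2}I)$ and $\tilde\theta_n$ is the Gaussian quasi-likelihood estimator. For a fixed true value, sufficient conditions for its asymptotic normality and moment bounds are given in \cite[Section 6]{Yos11}. Along moving sequences, Assumption \ref{as:lan} is the locally uniform form of such results. It concerns only the unregularized estimator, and we do not verify it here for a particular diffusion.

Fix $\tau$, $\tb$, $a$, $\delta$ and $C_1$ as in Theorem \ref{thm:sparse}. Write $|x|_\Gamma^2=x^\top\Gamma x$. For $S\subset\{1,\dots,d\}$ let $V_S=\{x:x_j=0\text{ for }j\in S\}$, and let $\Pi_S$ be the projection on $V_S$ in the norm $|\cdot|_\Gamma$. Put
\[
G_S(y;\Gamma)=\eta_{|S|}\big(|y-\Pi_Sy|_\Gamma^2\big)\,(y-\Pi_Sy)
\]
if $|S|\ge C_1\log d$, and $G_S=0$ otherwise. Choose $\lambda_n\to\infty$ with $\lambda_n\|A_n\|\to0$. With $y_n=A_n^{-1}\tilde\theta_n$ and $S_n(z)=\{j:|y_{n,j}|\le z\lambda_n\}$, define the $\R^d$-valued estimator
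\[
\tes_n=\tilde\theta_n-A_n\int_1^2G_{S_n(z)}(y_n;\hat\Gamma_n)\,dz,\qquad
\ues_n=A_n^{-1}(\tes_n-\theta_n).
\]
The average over $z$ prevents an abrupt switch between candidate sets of zeros.

\begin{thm}\label{thm:multi}
Let the first condition of Assumption \ref{as:lan} hold along $(\theta_n)$.
\begin{enumerate}
\item For $(1-\delta)d<x\le(1+\tau)d$,
\[
\limsup_nP_{\theta_n}\big(|\ues_n|_{\Gamma_0}^2>x\big)\le P(|Z|^2>x).
\]
\item If the second condition holds as well, then the PLDI \eqref{eq:pldi} holds along $(\theta_n)$, and
\[
\limsup_nE_{\theta_n}|\ues_n|_{\Gamma_0}^q\le E|Z|^q,\qquad 0<q\le\tau d .
\]
\item Suppose that $\theta_n=\theta_0$ for all $n$, and that the set $S_0$ of zero coordinates of $\theta_0$ has $k\ge C_1\log d$ elements. Let $\check\theta_n$ minimize $|A_n^{-1}(\theta-\tilde\theta_n)|_{\hat\Gamma_n}$ over $\theta\in V_{S_0}$. Then
\[
\lim_nP_{\theta_0}(\tes_n=\check\theta_n)=P(\chi^2_k\le ak)\ge1-e^{-k\mci(a)} .
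\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $\mu_n=A_n^{-1}\theta_n$, so that $y_n=\mu_n+\tilde u_n$. For the first two claims we may pass to a subsequence along which every $\mu_{n,j}$ and every $\mu_{n,j}/\lambda_n$ converges in $[-\infty,\infty]$. Let $S_0$ be the set of $j$ for which $\mu_{n,j}$ has a finite limit. Let $\mu$ have these limits as its coordinates in $S_0$, and zeros elsewhere.

With probability tending to one, $S_n(z)\supset S_0$ for all $z\in[1,2]$. If $S\supsetneq S_0$, the distance from $y_n$ to $V_S$ diverges, so $G_S(y_n;\hat\Gamma_n)\to0$ in probability by \eqref{eq:profile}. On the same event, the set of $z\in[1,2]$ with $S_n(z)=S_0$ has length
\[
\min\Big\{1,\Big(\min_{j\notin S_0}|y_{n,j}|/\lambda_n-1\Big)_+\Big\},
\]
which converges in probability to a constant $\kappa\in[0,1]$. The function $G_{S_0}$ is continuous in $(y,\Gamma)$, and depends on $y$ only through the coordinates in $S_0$. Hence
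\[
\Gamma_0^{1/2}\ues_n\to Z-\kappa G(\Gamma_0^{1/2}\mu+Z)\quad\text{in law}.
\]
Here $G$ is the map \eqref{eq:Gsparse} for $V=\Gamma_0^{1/2}V_{S_0}$ if $|S_0|\ge C_1\log d$, and $G=0$ otherwise.

By Theorem \ref{thm:sparse}, the limit is the error of a $(\delta,\tau)$-dominant estimator. The first claim follows from the portmanteau theorem, with \eqref{eq:D1} applied at levels increasing to $x$. Since $|G_S(y;\Gamma)|_\Gamma^2\le ad$, the difference $\ues_n-\tilde u_n$ is bounded by a constant. This gives the PLDI and uniform integrability, and the second claim follows from \eqref{eq:D2}.

In the situation of the third claim, $S_n(z)=S_0$ for all $z\in[1,2]$ with probability tending to one. Then $\tes_n=\check\theta_n$ exactly when the squared $\hat\Gamma_n$-distance from $y_n$ to $V_{S_0}$ is at most $ak$. This squared distance converges in law to $\chi^2_k$.
\end{proof}

The right-hand sides in the first two claims are the limits for the unregularized estimator. If Assumption \ref{as:lan} holds along every convergent sequence in a compact set, with $\Gamma_0$ a continuous function of the limit point, then these claims hold uniformly on that set. The estimator $\check\theta_n$ is the oracle: its scaled non-zero part is asymptotically normal, and the covariance is the inverse of the corresponding block of $\Gamma_0$.

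In fixed dimension the selection error does not vanish, and by \cite{LP08} it cannot while the moments stay uniformly bounded. An error that is exponentially small in the number of zeros is enough to keep the tails and moments, in the stated ranges, at or below those of the unregularized estimator.

%%%%%
\appendix
\section{A one-dimensional comparison inequality}\label{app:A}

We prove Lemma \ref{lem:ray}. All constants depend on $B$ only. Since $C_B\log d\le K\le d$, we may assume that $K$ and $d$ are large.

With $u=\rho/\rho_0$, formula \eqref{eq:m} can be written as
\[
m(\rho)=(ue^{1-u})^{d-1}\exp\Big\{-\frac{(\rho-\rho_0)^2}{2(1+s)}\Big\},\qquad
m'(\rho)=m(\rho)\,\frac{\rho_0-\rho}{1+s}\Big(1+\frac1u\Big).
\]
Since $ue^{1-u}\le\min(1,eu)$ and $d\le2\rho_0^2$, we obtain
\begin{equation}\label{eq:mbound}
m(\rho)\Big(1+\frac d{\rho^2}\Big)+|m'(\rho)|\le Ce^{-c(\rho-\rho_0)^2},\qquad\rho>0 .
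\end{equation}

\begin{proof}[Proof in case (a)]
Recall that $m\ge e^{-1}$ on $[\rho_0,\rho_0+1]$. By the hypothesis on translates, the integral of $\varphi$ over any unit interval is at most $e\Psi$. Together with \eqref{eq:mbound}, this gives
\begin{equation}\label{eq:transl}
\int|m'(\rho)|\,\varphi(\rho+\xi)\,d\rho\le C\Psi,\qquad\xi\in\R .
\end{equation}

Let $h_0=h(\rho_0)$ and $J=\{\rho:|\rho-\rho_0|\le\sqrt K/4\}$, and let $J^c$ be the complement of $J$ in $(0,\infty)$. On $J$ we have $\rho\ge\rho_0/2$, and therefore
\begin{equation}\label{eq:inside}
ch_0\le h\le Ch_0,\qquad |r'-1|\le Ch_0 .
\end{equation}
Everywhere $h(\rho)\le h_0e^{B|\rho-\rho_0|}$. So \eqref{eq:r} and \eqref{eq:mbound} give
\begin{equation}\label{eq:outside}
\int_{J^c}(m+|m'|)\le Ce^{-cK}\le\frac\Psi2,\qquad
\int_{J^c}m\,|r'-1|\le Ch_0e^{-cK}\le h_0\Psi .
\end{equation}
Here we used $\Psi\ge1/d$ and $K\ge C_B\log d$.

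We compare $r$ with the translation $r_0(\rho)=\rho+r(\rho_0)-\rho_0$. Let $\Phi$ be a primitive of $\varphi$. The function $\Phi(r(\rho))$ is Lipschitz, with derivative $\varphi(r)r'$ almost everywhere. Since $m$ vanishes at $0$ and decays rapidly, integration by parts gives
\begin{equation}\label{eq:parts}
\int m\,\varphi(r)\,r'=\int m\,\varphi(r_0)-\int m'\,\{\Phi(r)-\Phi(r_0)\}.
\end{equation}
The first term on the right is at most $\Psi$. On $J$ we have $|r-r_0|\le\Delta$, where $\Delta=C\sqrt K\,h_0$. By \eqref{eq:transl},
\[
\int_J|m'|\,|\Phi(r)-\Phi(r_0)|\le\int_{-\Delta}^{\Delta}\int|m'(\rho)|\,\varphi(r_0(\rho)+\xi)\,d\rho\,d\xi\le C\Delta\Psi .
\]
For $\rho\in J^c$ we use $|\Phi(r)-\Phi(r_0)|\le|r-r_0|$. This is at most $\Delta$ plus the integral of $|r'-1|$ between $J$ and $\rho$. As $m$ is monotone on each side of $J$, Fubini's theorem and \eqref{eq:outside} yield
\[
\int_{J^c}|m'|\,|\Phi(r)-\Phi(r_0)|\le\Delta\int_{J^c}|m'|+\int_{J^c}m\,|r'-1|\le(\Delta+h_0)\Psi .
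\]

Put $I_1=\int_Jm\,\varphi(r)$ and $I_2=\int_{J^c}m\,\varphi(r)$. By \eqref{eq:inside} and \eqref{eq:outside}, the left-hand side of \eqref{eq:parts} is at least $I_1+I_2-Ch_0I_1-h_0\Psi$. We have thus shown that, for some constant $C_2$,
\begin{equation}\label{eq:key}
(1-C_2h_0)I_1\le\Psi-I_2+C_2\sqrt K\,h_0\Psi,\qquad I_2\le\Psi/2 .
\end{equation}
Since $s\ge1/B$, the left-hand side of \eqref{eq:ray} is at most $e^{-c_1Kh_0}I_1+I_2$ for some $c_1>0$. It remains to show that
\[
e^{-c_1Kh_0}I_1\le\Psi-I_2 .
\]
If $C_2h_0\ge1/2$, we use $I_1\le\int m\le C$ and obtain $e^{-c_1Kh_0}I_1\le Ce^{-cK}\le\Psi/2$, which is enough. If $C_2h_0<1/2$, then \eqref{eq:key} gives
\[
I_1\le(\Psi-I_2)\,\frac{1+2C_2\sqrt K\,h_0}{1-C_2h_0}\le(\Psi-I_2)\,e^{4C_2\sqrt K\,h_0},
\]
and $4C_2\sqrt K\le c_1K$ for large $K$.
\end{proof}

\begin{proof}[Proof in case (b)]
Put $f=m^{1+s}$, so that $\Psi=\int f\ge e^{-1-B}$. Let $s_0=1/(36B^2)$.

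Suppose first that $s\ge s_0$. By H\"older's inequality, $\int m(\rho)m(\rho+\xi)^s\,d\rho\le\Psi$ for every $\xi$. So case (a) applies, with $1/s_0$ in place of $B$.

Now let $s<s_0$. Put $t=s/(1+s)$ and $\bar r(\rho)=(1-t)\rho+tr(\rho)$. By log-concavity,
\[
m(\rho)m(r)^s=\{m(\rho)^{1-t}m(r)^t\}^{1+s}\le f(\bar r).
\]
Also $\int_0^\infty f(\bar r)\bar r'=\int_{\bar r(0)}^\infty f\le\Psi$. It therefore suffices to prove that
\begin{equation}\label{eq:small}
\int_0^\infty f(\bar r)\,\big(\bar r'-e^{-sKh}\big)\,d\rho\ge0 .
\end{equation}
By \eqref{eq:r}, $|\bar r-\rho|\le sB\sqrt d\le\rho_0/8$. Let $h_-$ and $h_+$ be the minimum and the maximum of $h$ on $[0,2\rho_0]$. Then $h_+\le h_-e^{C\sqrt d}$.

For $\rho\ge\rho_0/2$ we have $|\bar r'-1|\le9Bsh\le1/4$. Since $K\ge36B$ and $36Bsh\le1$, we also have $e^{-sKh}\le1-18Bsh$. Hence
\[
\bar r'-e^{-sKh}\ge9Bsh .
\]
On $[\rho_0/2,2\rho_0]$ the function $\bar r$ covers $[\rho_0,\rho_0+1]$, with $\bar r'\le5/4$. So the range $\rho\ge\rho_0/2$ contributes at least $csh_-$ to \eqref{eq:small}.

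For $\rho<\rho_0/2$ we have $\bar r\le5\rho_0/8$. Since $\bar r\le\rho\vee r$,
\[
\bar r'-e^{-sKh}\ge\bar r'-1\ge-Bsh\,(1+d/\bar r^2).
\]
By \eqref{eq:mbound} and $f\le m$, this range contributes at least $-Csh_+\sqrt d\,e^{-cd}$. For large $d$ the sum of the two contributions is positive, and \eqref{eq:small} follows.
\end{proof}

%%%%%
\end{document}
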